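# Short convergence proofs for trust-region methods on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the global convergence theorem of Absil, Baker and Gallivan for Riemannian trust-region methods. The assumptions are theirs: chiefly, a cost bounded below with Lipschitz gradient, bounded second-order terms, a fraction of the Cauchy decrease, a retraction that expands distances by at most a constant factor, and a positive acceptance threshold. The proof rests on a one-step inequality: the squared gradient norm, capped at 1, cannot fall by more than a fixed multiple of the fall in the cost. Their superlinear rate for truncated conjugate-gradient steps at a nondegenerate minimum (exact and locally Lipschitz Hessian, second-order retraction) is also proved directly. Their capture theorem is shown to need an additional hypothesis, and is proved for model Hessians that are uniformly positive definite near the minimum.

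**Key words.** Optimization on manifolds, trust-region, retraction, truncated conjugate-gradient, global convergence, local convergence.

## 1 Introduction

The Riemannian trust-region method of Absil, Baker and Gallivan [ABG04] is a standard tool for minimizing a smooth function $f$ on a manifold. Its main guarantee is global: under the assumptions recalled in Section 4.1, $\operatorname{grad} f(x_k)\to0$ from any initial point. This result and its local companions are stated in [ABG04], and the analysis is carried out in [ABG07].

As in $\mathbb R^n$, the argument has two stages. The first, which goes back to Powell [Pow75], shows that the gradient tends to zero along a subsequence. It is usually done by proving inductively that the radius stays above a threshold determined by the smallest gradient seen so far; see [BAC19] and [RB26, Section 3]. The second stage, due to Thomas [Tho75], passes to the whole sequence. One starts at an iterate with a large gradient and follows the method until the gradient has dropped or the iterate has left a ball. The step lengths along this excursion are then added up and compared with the decrease of $f$; see [CGT00, Theorem 6.4.6] and [NW06, Theorem 4.6]. Recent work still relies on this argument [RB26, Theorem 2.4], [DSC26, Section 5.4]. Curtis, Lubberts and Robinson [CLR18] avoid it, but for a different algorithm, whose radius is tied to the gradient norm.

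We show that no excursion is needed. With $u_k=\min(1,\|\operatorname{grad} f(x_k)\|)$, every iteration satisfies

$$u_k^2-u_{k+1}^2\le C\,\bigl(f(x_k)-f(x_{k+1})\bigr). \tag{1}$$

Both sides telescope, and the second stage follows. The reason for (1) is that one step can lower the gradient norm by no more than the norm itself, and by no more than a multiple of the radius. These are exactly the two terms in the Cauchy decrease.

We have not found (1) in the trust-region literature, although the excursion argument yields an estimate comparable to its summed form. Working with a power of the quantity that should vanish is a known way to prove Barbălat-type lemmas in control theory [Tao97, FW16]. For the first stage we adapt a dichotomy of Fletcher [Fle87, Section 5.1], which removes the threshold and the induction.

For the local rate, [ABG07] compares distances with gradient norms, and gradients of $f$ with gradients of its pullbacks. We instead compare the step with the tangent vector that retracts exactly to the minimizer. This device is borrowed from the analysis of Newton's method on manifolds; see [RW12], and [Spr16] for another direct treatment of that method. The residual estimate is the usual one for inexact Newton methods [DES82].

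Section 2 recalls the method and Section 3 its inner iteration. Section 4 contains the convergence proofs, with theorems numbered as in [ABG04]. Theorems 4.2, 4.3 and 4.5 are proved under their original assumptions. Theorem 4.4 carries an added hypothesis, and Section 5 shows that the original statement is false without one. Section 6 concludes.

## 2 General theory

Let $M$ be a complete finite-dimensional Riemannian manifold with metric $\langle\cdot,\cdot\rangle$, and let $f:M\to\mathbb R$ be $C^1$.

**Definition 2.1 (retraction)** *A retraction is a $C^1$ map $R:TM\to M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0_x)=x$ and $\mathrm DR_x(0_x)=\mathrm{id}$. It is of second order if also $\mathrm D^2(\mathrm{Exp}_x^{-1}\circ R_x)(0_x)=0$.*

Put $\hat f_x=f\circ R_x$. The chain rule gives $\operatorname{grad}\hat f_x(0_x)=\operatorname{grad} f(x)$. If $f$ and $R$ are $C^2$ and $R$ is of second order, it also gives $\operatorname{Hess}\hat f_x(0_x)=\operatorname{Hess}(f\circ\mathrm{Exp}_x)(0_x)=\operatorname{Hess} f(x)$.

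At an iterate $x_k$ we abbreviate

$$f_k=f(x_k),\qquad \hat f_k=\hat f_{x_k},\qquad G_k=\operatorname{grad} f(x_k),\qquad g_k=\|G_k\|.$$

A symmetric operator $\mathcal H_k$ on $T_{x_k}M$ defines the model

$$m_k(\eta)=f_k+\langle G_k,\eta\rangle+\tfrac12\langle\mathcal H_k\eta,\eta\rangle .$$

**Algorithm 1 (RTR)** *Given $\bar\Delta>0$, $\Delta_0\in(0,\bar\Delta)$, $\rho'\in[0,\frac14)$ and $x_0\in M$, repeat for $k=0,1,2,\dots$*

1. Compute an approximate minimizer $\eta_k$ of $m_k$ over $\|\eta\|\le\Delta_k$, and set
$$p_k=m_k(0)-m_k(\eta_k),\qquad \rho_k=\bigl(f_k-\hat f_k(\eta_k)\bigr)/p_k .$$
2. If $\rho_k<\frac14$, set $\Delta_{k+1}=\frac14\Delta_k$. If $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. Otherwise set $\Delta_{k+1}=\Delta_k$.
3. If $\rho_k>\rho'$, accept the step: $x_{k+1}=R_{x_k}(\eta_k)$. Otherwise set $x_{k+1}=x_k$.

When $p_k=0$ the quotient is undefined, and we take $\eta_k=0$ and $\rho_k=1$. In all cases $\Delta_k\le\bar\Delta$, the radius decreases only when $\rho_k<\frac14$, and

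$$(1-\rho_k)\,p_k=\hat f_k(\eta_k)-m_k(\eta_k). \tag{2}$$

## 3 Computing a trust-region step

The global results allow any inner iteration. The local results concern the following one [Ste83, Toi81], which has parameters $\theta,\kappa>0$.

**Algorithm 2 (tCG)** *Set $\eta^0=0$, $r_0=G_k$, $d_0=-r_0$, and repeat for $j=0,1,2,\dots$*

1. Return $\eta^j$ if
$$\|r_j\|\le\|r_0\|\min(\|r_0\|^\theta,\kappa). \tag{3}$$
2. If $\langle d_j,\mathcal H_kd_j\rangle\le0$, return a point $\eta^j+\tau d_j$ of norm $\Delta_k$ with least model value.
3. Set $\alpha_j=\|r_j\|^2/\langle d_j,\mathcal H_kd_j\rangle$ and $\eta^{j+1}=\eta^j+\alpha_jd_j$. If $\|\eta^{j+1}\|\ge\Delta_k$, return the point of norm $\Delta_k$ on the segment $[\eta^j,\eta^{j+1}]$.
4. Set $r_{j+1}=r_j+\alpha_j\mathcal H_kd_j$ and $d_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)\,d_j$.

We use the standard conjugate-gradient identities [NW06, Section 5.1]

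$$r_j=G_k+\mathcal H_k\eta^j,\qquad \langle r_j,\eta^j\rangle=\langle\mathcal H_kd_j,\eta^j\rangle=0,\qquad \langle r_j,d_j\rangle=-\|r_j\|^2 .$$

**Lemma 3.1** *If $\mathcal H_k\succeq\lambda\,\mathrm{id}$ with $\lambda>0$, then the output of Algorithm 2 satisfies $\|\eta_k\|\le g_k/\lambda$ and $p_k\ge\frac\lambda2\|\eta_k\|^2$.*

*Proof.* Either $\eta_k=0$, and there is nothing to prove, or $\eta_k=\eta^j+\tau d_j$ with $0\le\tau\le\alpha_j$. In the second case

$$\langle G_k+\mathcal H_k\eta_k,\eta_k\rangle=\langle r_j+\tau\mathcal H_kd_j,\ \eta^j+\tau d_j\rangle=\tau(\tau-\alpha_j)\langle d_j,\mathcal H_kd_j\rangle\le0 .$$

Hence $\lambda\|\eta_k\|^2\le\langle\mathcal H_k\eta_k,\eta_k\rangle\le-\langle G_k,\eta_k\rangle\le g_k\|\eta_k\|$, and $p_k\ge\frac12\langle\mathcal H_k\eta_k,\eta_k\rangle$. ∎

## 4 Convergence analysis

### 4.1 Global convergence

The assumptions are those of [ABG04, Section 4.1]. The constants $\beta,\delta,c_1,\gamma,\mu$ are positive and independent of $k$.

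- **(A1)** $f$ is bounded below on $\mathcal L=\{x:f(x)\le f(x_0)\}$.
- **(A2)** $\|\mathcal H_k\|\le\beta$, and $\bigl|\frac{d^2}{dt^2}\hat f_k(t\xi)\bigr|\le\beta$ for all unit vectors $\xi\in T_{x_k}M$ and $0\le t<\delta$.
- **(A3)** $p_k\ge c_1g_k\min(\Delta_k,\ g_k/\|\mathcal H_k\|)$.
- **(A4)** $\|\eta_k\|\le\gamma\Delta_k$.

By (A2) and (A3),

$$p_k\ge c_1g_k\min(\Delta_k,\ g_k/\beta)\ge 0. \tag{4}$$

An accepted step lowers $f$ by $\rho_kp_k\ge0$. So the iterates stay in $\mathcal L$, and $f_k$ decreases to a finite limit $f_\infty$.

Convergence of the whole gradient sequence uses two more conditions. The first is

$$\mu\operatorname{dist}(x,R_x\xi)\le\|\xi\|\qquad(x\in M,\ \xi\in T_xM). \tag{5}$$

The second is the following.

**Definition 4.1 (Lipschitz continuous differentiability)** *Let $M$ have injectivity radius $i(M)>0$. We call $f$ Lipschitz continuously differentiable on $\mathcal L$ if there is $\beta_1$ such that*

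$$\|P\operatorname{grad} f(y)-\operatorname{grad} f(x)\|\le\beta_1\operatorname{dist}(x,y)$$

*for all $x,y\in\mathcal L$ with $\operatorname{dist}(x,y)<i(M)$. Here $P$ is parallel transport from $y$ to $x$ along the minimizing geodesic.*

We begin with the subsequence result, in which $\rho'=0$ is allowed.

**Theorem 4.2** *Under (A1)–(A4), the iterates of Algorithm 1 satisfy $\liminf_{k\to\infty}\|\operatorname{grad} f(x_k)\|=0$.*

*Proof.* By (4), $p_k/\Delta_k\ge c_1g_k\min\bigl(1,\ g_k/(\beta\bar\Delta)\bigr)$. It therefore suffices to find a subsequence along which $p_k/\Delta_k\to0$.

If $\inf_k\Delta_k>0$, then $\rho_k\ge\frac14$ infinitely often. These steps are accepted, so along them $p_k\le4(f_k-f_{k+1})\to0$.

If $\inf_k\Delta_k=0$, take the infinitely many $k$ at which $\Delta_{k+1}$ is smaller than all earlier radii. Along them $\rho_k<\frac14$ and $\Delta_k=4\Delta_{k+1}\to0$. Once $\gamma\Delta_k<\delta$, identity (2) and Taylor's theorem with (A2) give

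$$\tfrac34p_k\le\hat f_k(\eta_k)-m_k(\eta_k)\le\beta\|\eta_k\|^2\le\beta\gamma^2\Delta_k^2 .\qquad∎$$

We can now prove the main theorem.

**Theorem 4.3** *Assume (A1)–(A4) and (5). Let $\rho'\in(0,\frac14)$, and let $f$ be Lipschitz continuously differentiable on $\mathcal L$. Then the iterates of Algorithm 1 satisfy*

$$\lim_{k\to\infty}\|\operatorname{grad} f(x_k)\|=0 .$$

*More precisely, $\min(1,g_k^2)\le C(f_k-f_\infty)$ for all $k$, where*

$$C=\frac{2B}{c_1\rho'},\qquad B=\max\Bigl(\beta,\ \frac{\gamma\beta_1}{\mu},\ \frac{\gamma}{\mu\, i(M)}\Bigr).$$

*Proof.* Let $u_k=\min(1,g_k)$. Then

$$u_k-u_{k+1}\le\max\bigl(\beta_1,\ 1/i(M)\bigr)\operatorname{dist}(x_k,x_{k+1})\le B\Delta_k .$$

The first inequality holds for distances below $i(M)$ because $P$ is an isometry, and for the remaining distances because $u_k\le1$. The second follows from (5) and (A4). We also have $u_k-u_{k+1}\le g_k\le Bg_k/\beta$. For an accepted step, (4) now gives

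$$u_k^2-u_{k+1}^2\ \le\ 2u_k(u_k-u_{k+1})\ \le\ 2Bg_k\min(\Delta_k,\ g_k/\beta)\ \le\ \frac{2B}{c_1}\,p_k\ \le\ C(f_k-f_{k+1}).$$

For a rejected step both ends vanish. Summing, we get $u_k^2\le u_n^2+C(f_k-f_\infty)$ for all $n>k$. Since $\liminf_n u_n=0$ by Theorem 4.2, it follows that $u_k^2\le C(f_k-f_\infty)\to0$. ∎

*Remark.* The last paragraph of the proof uses only that $0\le u_k\le g_k$ and that $u_k-u_{k+1}$ is at most a constant times $\Delta_k$. Even without the Lipschitz hypothesis, both properties hold for

$$u_k=\inf_{y\in\mathcal L}\bigl(\|\operatorname{grad} f(y)\|+\operatorname{dist}(x_k,y)\bigr),$$

by the triangle inequality, (5) and (A4). So (A1)–(A4), (5) and $\rho'>0$ already yield points $y_k\in\mathcal L$ with $\operatorname{dist}(x_k,y_k)\to0$ and $\|\operatorname{grad} f(y_k)\|\to0$. In particular, uniform continuity of $\|\operatorname{grad} f\|$ on $\mathcal L$ is enough for $g_k\to0$.

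### 4.2 Local convergence

In this section $f$ is $C^2$, the steps come from Algorithm 2, and $v$ is a nondegenerate local minimum: $\operatorname{grad} f(v)=0$ and $\operatorname{Hess} f(v)\succ0$.

The positivity hypothesis in the next theorem does not appear in [ABG04], and Section 5 shows that it cannot simply be dropped. It holds automatically when $\mathcal H_k=\operatorname{Hess} f(x_k)$. The proof is the usual capture argument [Ber95], included for completeness.

**Theorem 4.4 (convergence to local minima)** *Assume (A1)–(A4). Suppose there are $\lambda>0$ and a neighborhood $V$ of $v$ such that $\mathcal H_k\succeq\lambda\,\mathrm{id}$ whenever $x_k\in V$. Then there is a neighborhood $U$ of $v$ such that $x_k\to v$ for all $x_0\in U$ and all $\Delta_0\in(0,\bar\Delta)$.*

*Proof.* Choose a closed ball $\bar B_r(v)\subset V$ in which $v$ is the only stationary point and the only minimizer of $f$. By Lemma 3.1 and the continuity of $\operatorname{grad} f$ and $R$, there is $s\in(0,r)$ such that $x_k\in B_s(v)$ implies $x_{k+1}\in B_r(v)$. Let $b>f(v)$ be a lower bound for $f$ on the compact set $\bar B_r(v)\setminus B_s(v)$, and put $U=\{x\in B_r(v):f(x)<b\}$.

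Since $U\subset B_s(v)$ and $f_k$ is nonincreasing, the iterates never leave $U$. By Theorem 4.2 and compactness, a subsequence converges to a stationary point in $\bar B_r(v)$, which must be $v$. Thus $f_\infty=f(v)$. Every accumulation point then minimizes $f$ on $\bar B_r(v)$, and so equals $v$. ∎

We turn to the rate.

**Theorem 4.5 (rate of convergence)** *Let $R$ be a $C^2$ second-order retraction and let $\mathcal H_k=\operatorname{Hess} f(x_k)$. Suppose there are $\beta_2,\delta_1,\delta_2>0$ such that*

$$\|\operatorname{Hess}\hat f_x(\xi)-\operatorname{Hess}\hat f_x(0_x)\|\le\beta_2\|\xi\|\qquad(x\in B_{\delta_1}(v),\ \|\xi\|<\delta_2). \tag{6}$$

*Then there is $c>0$ such that every sequence of iterates converging to $v$ satisfies, for all large $k$,*

$$\operatorname{dist}(x_{k+1},v)\le c\operatorname{dist}(x_k,v)^{\min(1+\theta,\,2)} .$$

*Proof.* Throughout, $k$ is large. Then $\mathcal H_k=\operatorname{Hess}\hat f_k(0)\succeq\lambda\,\mathrm{id}$, where $\lambda$ is half the least eigenvalue of $\operatorname{Hess} f(v)$. By Lemma 3.1, $\|\eta_k\|\to0$. By (2), (6), Taylor's theorem and Lemma 3.1 again,

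$$|1-\rho_k|\,p_k\le\frac{\beta_2}6\|\eta_k\|^3\le\frac{\beta_2}{3\lambda}\|\eta_k\|\,p_k ,$$

so $\rho_k\to1$. Hence the steps are eventually accepted and the radius stops decreasing. It follows that $\|\eta_k\|<\Delta_k$, so Algorithm 2 exits through (3):

$$\|G_k+\mathcal H_k\eta_k\|\le g_k^{1+\theta}. \tag{7}$$

Since $\mathrm DR_v(0_v)=\mathrm{id}$, the implicit function theorem gives a $C^1$ vector field $\xi$ near $v$ with $\xi(v)=0$ and $R_x(\xi(x))=v$. Put $\xi_k=\xi(x_k)$ and $e_k=\operatorname{dist}(x_k,v)$. The fields $\xi$ and $\operatorname{grad} f$ are $C^1$ and vanish at $v$. Therefore $\|\xi_k\|\le ae_k$ and $g_k\le ae_k$, with $a$ independent of the sequence.

The vector $\xi_k$ retracts to a stationary point of $f$, so $\operatorname{grad}\hat f_k(\xi_k)=0$. Expanding this gradient about $0$ and using (6), we obtain

$$\|G_k+\mathcal H_k\xi_k\|\le\tfrac12\beta_2\|\xi_k\|^2. \tag{8}$$

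Finally, $\|\mathrm DR_x(\zeta)\|\le2$ for $(x,\zeta)$ near $(v,0_v)$, and $R_{x_k}$ maps the segment $[\eta_k,\xi_k]$ to a curve from $x_{k+1}$ to $v$. Together with (7) and (8), this gives

$$e_{k+1}\le2\|\eta_k-\xi_k\|\le\frac2\lambda\|\mathcal H_k(\eta_k-\xi_k)\|\le\frac2\lambda\Bigl((ae_k)^{1+\theta}+\tfrac12\beta_2(ae_k)^2\Bigr).$$

As $e_k\le1$, we may take $c=(2a^{1+\theta}+\beta_2a^2)/\lambda$. ∎

## 5 An example

Theorem 4.4 of [ABG04] asserts capture under (A1)–(A4) alone. To see that this fails, take $M=\mathbb R$, $R_x\xi=x+\xi$, $\mathcal H_k=-1$, $\bar\Delta=2$ and $\Delta_0=1$. Let $f$ be smooth, with $f(x)=x^2$ for $|x|\le\frac14$ and $f(x)=-1$ for $|x|\ge\frac12$. Then $f$ and $f''$ are bounded, and $v=0$ is a nondegenerate local minimum.

Start from any $x_0$ with $0<|x_0|\le\frac14$. Algorithm 2 meets negative curvature and returns $\eta_0=-\operatorname{sign}x_0$. The predicted decrease is $p_0=2|x_0|+\frac12\le1$ and the actual decrease is $1+x_0^2$, so the step is accepted. The new point satisfies $|x_1|\ge\frac34$. It is stationary, and the method remains there. Assumptions (A1)–(A4) hold with $c_1=\gamma=1$, yet $x_k\not\to v$, however close $x_0$ is to $v$.

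## 6 Conclusion

Under the assumptions of [ABG04], global convergence of the Riemannian trust-region method follows from a dichotomy on the radii and the telescoping inequality (1). No lower bound on the radius and no analysis of excursions is required. The local rate follows from comparing the two approximate Newton equations (7) and (8) in one tangent space. The global argument is equally valid in $\mathbb R^n$, where it shortens the textbook proof.
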